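# Minimizing a Convex Polynomial in About $(np^2)^{1/3}$ Modified Newton Steps per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton's algorithm can be globalized by adding the gradient norm to the diagonal of the Hessian, but the resulting rates depend on conditioning. We remove this dependence for convex polynomials of degree $p$ in $n$ variables. Given bounds on the distance to a minimizer and on typical values near the starting point, our randomized algorithm takes $O((np^2)^{1/3}\log^5(np))$ modified Newton steps per binary digit of accuracy. The steps are applied to auxiliary Gaussian means. Each solves one $n\times n$ linear system and uses one batch of polynomially many function values, of inverse polynomial relative precision. For large $n$ and $\log^3 n\le p\le n^{1/4}$, every algorithm with such batches and such starting data needs $(np^2)^{1/3}/\log^3 n$ batches, in the worst case, to gain a factor of twelve. Even with exact values, $n^{1/3}/\log n$ batches are needed when $p\ge\log^2 n$.

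**AMS Subject Classification:** 90C25, 90C60, 65K05

**Key Words:** Newton's method, convex polynomial, Gaussian smoothing, oracle complexity

## 1. Introduction

Let $f$ be a convex polynomial of degree at most $p$, where $p\ge2$. We study

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

and assume that the minimum $f_*$ is attained at some $x^*$. The Hessian may be singular, even at $x^*$. Hendrata and Subramanian [9] consider the modified Newton algorithm

$$x_{i+1}=x_i-\{\nabla^2f(x_i)+E(x_i)\}^{-1}\nabla f(x_i),\tag{1.2}$$

and recommend $E(x)=\|\nabla f(x)\|I$; see also Polyak [14]. With an Armijo search, they prove global and eventually quadratic convergence for strictly convex functions with a nondegenerate minimizer. They do not bound the length of the global phase. Four of their five test functions are polynomials, though not convex ones. We ask how short the global phase can be made for convex polynomials.

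We are given $x_0$, $R$ and $\Delta>\epsilon>0$ such that, for a standard Gaussian vector $\xi$,

$$\|x_0-x^*\|\le R,\qquad \Pr\Big\{f\Big(x_0+\frac{R\,\xi}{p\sqrt n}\Big)\le f_*+\Delta\Big\}\ge\frac34 .\tag{1.3}$$

The second condition holds, for instance, if $f\le f_*+\Delta$ on the ball of radius $R$ about $x_0$. We seek $x$ with $f(x)\le f_*+\epsilon$. An oracle of *precision* $\upsilon$ returns values $\tilde f$ with

$$|\tilde f(x)-f(x)|\le\upsilon\,(f(x)-f_*+\epsilon).\tag{1.4}$$

A *batch* is a set of queries chosen before any of them is answered.

Our main result, Theorem 3.5, solves this problem in

$$O\big((np^2)^{1/3}\log^5(np)\,\lceil\log_2(\Delta/\epsilon)\rceil\big)\tag{1.5}$$

steps of the form (1.2), each using one batch of polynomial size. The steps are applied to regularized Gaussian means, in coordinates built from earlier Hessians. Theorem 4.1 shows that the factor $(np^2)^{1/3}$ is optimal up to logarithms under (1.3), for polynomial batches, inverse polynomial precision and $\log^3n\le p\le n^{1/4}$. Theorem 4.2 shows that the power $n^{1/3}$ remains necessary with exact values when $p\ge\log^2n$.

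Slot, Steurer and Wiedmer [16] proved that (1.1) is solvable in polynomial time, by bounding $R$ and applying the ellipsoid method. For general convex polynomials, the best published step count we know of that is logarithmic in the accuracy and free of conditioning is that of cutting plane methods, about $n$ steps per digit. Bubeck et al. [3] minimize Lipschitz convex functions in about $n^{1/3}\epsilon^{-2/3}$ batches, which is exponential in the number of digits.

High accuracy in a small power of the dimension is known for special structures. Examples are $\ell_p$ regression (Adil et al. [1]; Jambulapati, Liu and Sidford [10]) and structured quartics (Bullins [4]). For fixed $p$ their exponent is $(p-2)/(3p-2)$, and we do not improve it on those problems. The bound (1.5) needs no structure and no access to the coefficients. It counts sequential steps. The total work is polynomial in real arithmetic, but we do not claim that it is smaller than that of cutting plane methods.

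Several ingredients are borrowed. Doikov [6] proved linear convergence of gradient regularized Newton steps on quasi-self-concordant functions, and Carmon et al. [5] obtained accelerated rates for that class. Jambulapati, Sidford and Tian [11] used the stability of the Hessian of a Gaussian convolution. Our outer iteration is built on Güler's accelerated proximal method [7], with inner steps counted in aggregate as in Kovalev and Gasnikov [12]. The determinant estimate is familiar from Hazan, Agarwal and Kale [8], and the truncation in Theorem 3.2 is related to Renegar's radial transformation [15]. The main new device is to use one matrix both as the metric of the accelerated method and as the inverse covariance of the smoothing. Its growth then pays for the smoothing error.

Norms are Euclidean or operator norms, and $\|u\|_H^2=u^THu$. For a differentiable function $h$ we write

$$B^h_y(w)=h(w)-h(y)-\nabla h(y)^T(w-y).$$

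A quantity is *polynomially bounded* if it is at most $(np)^{O(1)}$.

## 2. Convergence of the Modified Algorithm with Unit Steps

We need a version of Doikov's result [6] that allows errors and depends on the initial distance to the minimizer, rather than on the diameter of a level set.

**Theorem 2.1.** *Let $\varphi\in C^3(\mathbb R^n)$ have minimizer $\bar x$. Assume:*

1. *$I\preceq\nabla^2\varphi\preceq LI$.*
2. *$|D^3\varphi(x)[d,d,u]|\le\frac12\|u\|\,\|d\|^2_{\nabla^2\varphi(x)}$ for all $x,d,u$.*
3. *$\|x_0-\bar x\|\le r$, $0<\omega\le1$ and $W=L(3+r)/\omega$.*
4. *$x_{i+1}=x_i+d_i+u_i$, where $\|u_i\|\le W^{-3}/100$ and*
$$d_i=-\{\nabla^2\varphi(x_i)+\|\nabla\varphi(x_i)\|I\}^{-1}\nabla\varphi(x_i).$$

*Then $\|\nabla\varphi(x_i)\|\le\omega$ for some $i\le34(r+\log W)\log W$.*

*Proof.* Consider a step from $x$ to $x_+$. Put $g=\nabla\varphi(x)$, $\gamma=\|g\|>\omega$, $H=\nabla^2\varphi(x)$ and $q=\|d\|_H^2$. We may assume $\gamma\le Lr$ by induction, since (2.1) below shows that $\gamma$ decreases.

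From $-g=Hd+\gamma d$ we get $q\le\gamma\|d\|$ and $\gamma^2\ge\gamma^2\|d\|^2+2\gamma q$. Hence $\|d\|\le1-q/\gamma$. Also $q\ge\|d\|^2\ge\omega^2/(4L^2)$, so $L\|u\|$ and $\gamma\|u\|$ are at most $0.04q$.

By condition 2, $\|d\|^2_{\nabla^2\varphi(x+td)}\le e^{1/2}q$ for $0\le t\le1$. Taylor's formula therefore gives

$$\nabla\varphi(x+d)=-\gamma d+s,\qquad\|s\|\le\tfrac14e^{1/2}q\le0.42q .$$

It follows that

$$\gamma_+\le\gamma\|d\|+0.46q\le\gamma-0.54q,\tag{2.1}$$

$$\varphi(x_+)\le\varphi(x)+g^Td+\tfrac12e^{1/2}q+\gamma_+\|u\|\le\varphi(x)-\gamma\|d\|^2.\tag{2.2}$$

Put $z=x+d$. We have $z+\nabla\varphi(z)/\gamma=x+s/\gamma$ and $\nabla\varphi(z)^T(z-\bar x)\ge0$. Thus $\|z-\bar x\|\le\|x+s/\gamma-\bar x\|$, and

$$\|x_+-\bar x\|\le\|x-\bar x\|+0.46\,q/\gamma\le\|x-\bar x\|+\log(\gamma/\gamma_+).$$

So the iterates stay within $r+\log W$ of $\bar x$ while $\gamma>\omega$.

We count the steps that end with $\gamma_+>\omega$. If $\|d\|<1/4$, then (2.1) gives $\gamma_+\le1.46\gamma/4<\gamma/e$. This happens at most $\log W$ times. Otherwise, by (2.2) and convexity, $\varphi-\varphi(\bar x)$ is multiplied by at most $1-1/(16(r+\log W))$. This gap starts at no more than $Lr^2/2$ and stays above $\omega^2/(2L)$. There are therefore at most $32(r+\log W)\log W$ steps of the second kind. Adding the final step proves the bound. □

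## 3. Gaussian Means and the Modified Newton Algorithm

We use Markov's polynomial inequality in the following form. If a polynomial of degree at most $p$ maps $[0,1]$ into an interval of length $M$, then its derivative is at most $p^2M$ in absolute value on $[0,1]$. The next lemma is due, with another constant, to Ahmadi, Chaudhry and Zhang [2].

**Lemma 3.1.** *For all $y,w$, we have $\|w-y\|^2_{\nabla^2f(y)}\le p^2B^f_y(w)$.*

*Proof.* Let $\phi(t)=f(y+t(w-y))$. The polynomial $s\mapsto\int_0^s(1-t)\phi''(t)\,dt$ has degree at most $p$ and increases from $0$ to $B^f_y(w)$ on $[0,1]$. Its derivative at $0$ is $\phi''(0)$. □

The Gaussian mean of $f$ may be dominated by very rare values. We therefore first cut off its growth.

**Theorem 3.2.** *Suppose $f(0)=0$ and $\Pr\{f(\xi)\le f_*+1\}\ge3/4$. Put $C=2p^2$ and*

$$h(y)=\min_{s\ge1}\ s\,\big(f(y/s)+C\big)-C.\tag{3.1}$$

*Then:*

1. *$h$ is convex, $h(0)=0$ and $-1\le f_*\le h\le f$. Moreover, $h(y)=f(y)$ whenever $h(y)\le f_*+1$.*
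2. *$\nabla h$ is Lipschitz, $\|\nabla h\|\le5p^2$, and $\nabla^2h\preceq9p^4I$ almost everywhere.*
3. *If $Z$ is a centered Gaussian with covariance at most $64I$, then $\mathbb E\,\nabla h(x+Z)^TZ\le T_0:=54p^2$ for all $x$.*
4. *For almost every $y$ and all $w$, with $\delta=h(w)-f_*$,*
$$\|w-y\|^2_{\nabla^2h(y)}\le2(p^2+\delta)B^h_y(w)+4\delta^2 .$$
*If $\delta\le1$, the right side can be replaced by $p^2B^h_y(w)$.*

*Proof.* Let $K=\{f\le f_*+1\}$ and $S=K\cap(-K)$. The symmetric convex set $S$ has Gaussian measure at least $1/2$. It contains the ball of radius $1/2$, since otherwise it would lie in a slab of smaller measure. In particular $0\in K$ and $f_*\ge-1$.

The gauge $\gamma_S$ of $S$ is 2-Lipschitz. By the Gaussian Poincaré inequality, $\gamma_S(\xi)$ has variance at most 4. It has a median at most 1, so $\mathbb E\gamma_S(\xi)\le3$.

Let $b(x)=B^f_x(0)=x^T\nabla f(x)-f(x)$. This function is nonnegative and nondecreasing along rays. Markov's inequality on the segment $[0,x]$ gives $b\le p^2+1<C$ on $K$.

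The expression minimized in (3.1) has derivative $C-b(y/s)$. Its minimizer $s(y)$ equals 1 if $b(y)\le C$, and otherwise solves $b(y/s)=C$. Write $\bar y=y/s(y)$. Then

$$h(y)=f(\bar y)+(s(y)-1)\big(f(\bar y)+C\big)\ge f(\bar y)+(s(y)-1)p^2 .\tag{3.2}$$

If $s(y)>1$, then $\bar y\notin K$, and so $h(y)>f_*+1$.

Let $L_x$ be the tangent affine function of $f$ at $x$. If $b(x)\le C$ and $s\ge1$, then

$$L_x(y)=sL_x(y/s)+(s-1)b(x)\le sf(y/s)+(s-1)C,\tag{3.3}$$

with equality for $x=\bar y$ and $s=s(y)$. So $h$ is a maximum of affine functions, and part 1 follows.

Fix $y$ and put $x=\bar y$, $s=s(y)$. At $y$, the function $h$ is touched from below by $L_x$ and from above by $s(f(\cdot/s)+C)-C$. Hence $\nabla h(y)=\nabla f(x)$, and the upper second symmetric derivative of $h$ in any direction $u$ is at most $\|u\|^2_{\nabla^2f(x)}$. For $\|u\|=1/2$, Lemma 3.1 and the parallelogram law give

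$$\|u\|^2_{\nabla^2f(x)}\le\tfrac12p^2\big(B^f_x(u)+B^f_x(-u)\big)\le p^2(1+C)\le\tfrac94p^4 .$$

Thus $\frac92p^4\|y\|^2-h(y)$ is convex, and $\nabla h$ is $9p^4$-Lipschitz.

For $u\in S$ we have $\nabla h(y)^Tu=L_x(u)+b(x)\le1+C$. Hence $\nabla h(y)^Tu\le\frac94p^2\gamma_S(u)$ for all $u$. This completes part 2. It also gives part 3, since $\mathbb E\gamma_S(Z)\le\mathbb E\gamma_S(8\xi)\le24$ by Jensen's inequality.

Finally, suppose $H=\nabla^2h(y)$ exists. Then $H\preceq\nabla^2f(x)$. Also $H(y-x)=0$, because $\nabla h$ is locally constant along the ray when $s>1$. With $t=s(w)$ we have $w-x=t(\bar w-x)+(t-1)x$, and Lemma 3.1 gives

$$\|w-y\|_H^2\le2t^2p^2B^f_x(\bar w)+2(t-1)^2p^2C .$$

Now $tB^f_x(\bar w)\le B^h_y(w)$ by (3.3), and $(t-1)p^2\le\delta$ by (3.2). This proves the first bound in part 4. If $\delta\le1$, then $t=1$ and Lemma 3.1 applies directly. □

For $P\succ0$ let

$$F_P(x)=\mathbb E\,h(x+P^{-1/2}\xi).$$

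This function is smooth and convex, and its Hessian is the mean of $\nabla^2h$. By Jensen's inequality, $h\le F_{P'}\le F_P$ when $P'\succeq P$. We state the next result in coordinates in which $P=I$.

**Theorem 3.3.** *Let $h$ be convex with a $\beta$-Lipschitz gradient, and let $\Lambda\ge1$.*

1. *If $\lambda>0$ and $1+\beta/\lambda\le e^\Lambda$, then $\varphi=F_I+\frac\lambda2\|\cdot-y\|^2$ satisfies*
$$|D^3\varphi(x)[d,d,u]|\le\sqrt{2\Lambda}\,\|u\|\,\|d\|^2_{\nabla^2\varphi(x)}.$$
2. *Let $\Pi$ be an orthogonal projector of rank $r\ge1$. If $m=\operatorname{tr}(\Pi\nabla^2F_I(x))\ge e^{-\Lambda}\beta r$, then*
$$F_I(x)-F_{I+\Pi}(x)\ge\frac{m}{70\Lambda\sqrt r}.$$

*Proof.* Fix $d\ne0$ and let $\psi(x)=\log\|d\|^2_{\nabla^2\varphi(x)}$. The function $e^\psi$ is the Gaussian convolution of a positive function, so $\psi+\frac12\|x\|^2$ is convex by Hölder's inequality. Hence

$$\psi(x+\nabla\psi(x))\ge\psi(x)+\tfrac12\|\nabla\psi(x)\|^2 .$$

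The oscillation of $\psi$ is at most $\Lambda$. Thus $\|\nabla\psi\|\le\sqrt{2\Lambda}$, which is part 1.

For part 2 let $P(\tau)=I+(\tau-1)\Pi$ and $m(\tau)=\operatorname{tr}(\Pi\nabla^2F_{P(\tau)}(x))$. Then $m(\tau)\le\beta r\le e^\Lambda m$. By Hölder's inequality again, $\log m(\tau)-\frac r2\log\tau$ is convex. Take $s=1/(2\sqrt r)$ and $0\le t\le s$, and use convexity at the points $1-s$, $1$, $1+t$:

$$\log\frac{m(1+t)}m\ge\frac r2\log(1+t)+\frac ts\Big(\frac r2\log(1-s)-\Lambda\Big)\ge-t\Big(rs+\frac\Lambda s\Big)\ge-3\Lambda\sqrt r\,t .$$

So $m(\tau)\ge m/e$ for $1\le\tau\le1+1/(3\Lambda\sqrt r)$. The heat equation gives $\frac d{d\tau}F_{P(\tau)}(x)=-m(\tau)/(2\tau^2)$. Integration over this interval proves part 2, since $\tau\le2$ and $24e<70$. □

We now describe one *stage* of the algorithm. With a large absolute constant $c_0$, set

$$\Lambda=c_0\log(np),\qquad U=np^2\Lambda^3,\qquad\theta=\frac1{\Lambda^2(np^2)^{1/3}},\qquad\eta=\frac1{p^2\Lambda}.$$

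Note that $\theta^3U=\Lambda^{-3}$. Call a triple $(x,\Sigma,\Delta)$ *admissible* if

$$\Pr\{f(x+\Sigma^{1/2}\xi)\le f_*+\Delta\}\ge\tfrac34,\qquad\|x-x^*\|^2_{\Sigma^{-1}}\le32U.\tag{3.4}$$

A stage starts from such a triple. After replacing $f$ by $(f(x+\Sigma^{1/2}\,\cdot)-f(x))/\Delta$, we may assume that the triple is $(0,I,1)$ and that $f(0)=0$. Define $h$ by (3.1). Choose a tolerance $\zeta\in(0,1)$ and put

$$x_0=v_0=0,\qquad P_0=I/64,\qquad A_0=U/(8T_0).$$

While $A_k<8U$, do the following.

1. Set $A_{k+1}=A_k/(1-\theta)$, $a_k=\theta A_{k+1}$ and $y_k=(1-\theta)x_k+\theta v_k$.
2. Find $x_{k+1}$ with $\|\nabla\varphi_k(x_{k+1})\|\le\zeta$, where
$$\varphi_k(x)=F_{P_k}(x)+\frac{\|x-y_k\|^2_{P_k}}{2\theta a_k}.$$
3. Find $G_k\succeq0$ with $\|G_k-\nabla^2F_{P_k}(x_{k+1})\|\le\zeta$.
4. Set $z_k=v_k+(x_{k+1}-y_k)/\theta$ and
$$P_{k+1}=P_k+\eta a_kG_k,\qquad v_{k+1}=P_{k+1}^{-1}\big(P_kz_k+\eta a_kG_kx_{k+1}\big).$$

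The loop ends after $J\le\theta^{-1}\log(128T_0)$ iterations, and $A_J\le16U$.

**Theorem 3.4.** *There are absolute constants $c_0,c_1$ such that, with $\zeta=(np)^{-c_1}$:*

1. *The triple $(x_J,P_J^{-1},1/2)$ is admissible.*
2. *$\sum_{k<J}\|z_k-v_k\|^2_{P_k}\le2U$.*
3. *All of $x_k,v_k,z_k,P_k,P_k^{-1}$ are polynomially bounded.*

*Proof.* In this proof the multiplicative constants in $O(\cdot)$ do not depend on $c_0$. We choose $c_0$ first and $c_1$ afterwards.

*Crude bounds.* By Theorem 3.2(2),

$$P_0\preceq P_k\preceq200np^4\Lambda^2I\preceq e^\Lambda P_0,\qquad\nabla^2h\preceq\beta P_k,\quad\beta=576p^4 .\tag{3.5}$$

With $g=\nabla F_{P_k}(x_{k+1})$, the definitions give

$$x_{k+1}=(1-\theta)x_k+\theta z_k,\qquad a_kg=P_k(v_k-z_k)+a_k\nabla\varphi_k(x_{k+1}).\tag{3.6}$$

Since $\|g\|\le5p^2$, the vector $z_k-v_k$ is polynomially bounded. Also

$$\|v_{k+1}-x_{k+1}\|_{P_{k+1}}\le\|z_k-x_{k+1}\|_{P_k}\le\|v_k-x_k\|_{P_k}+\|z_k-v_k\|_{P_k}.$$

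Summation and (3.6) prove part 3, with bounds independent of $\zeta$.

Let $w$ be $x^*$, or any iterate with $h(w)\le f_*+1$. Each error term due to $\zeta$ below is at most $\zeta$ times a polynomially bounded quantity. We choose $c_1$ so that each is at most $\theta$. Define

$$\Phi_k(w)=A_k\big(F_{P_k}(x_k)-h(w)\big)+\tfrac12\|v_k-w\|^2_{P_k}.$$

We claim that if $\Phi_k(x^*)\le U$, then

$$\Phi_{k+1}(w)+\tfrac12\|z_k-v_k\|^2_{P_k}\le\Phi_k(w)+\frac4\eta\log\frac{\det P_{k+1}}{\det P_k}+O\Big(\frac{\theta U}\Lambda\Big).\tag{3.7}$$

We drop the index $k$, write $+$ for $k+1$, and put $F=F_P$.

*The proximal step.* Let $Y=x_++P^{-1/2}\xi$. Gaussian integration by parts and Theorem 3.2(3) give

$$T:=\operatorname{tr}\big(P^{-1}\nabla^2F(x_+)\big)=\mathbb E\,\nabla h(Y)^T(Y-x_+)\le T_0 .$$

Consequently

$$\bar B:=\mathbb EB^h_Y(w)=h(w)-F(x_+)-g^T(w-x_+)+T,\qquad\mathbb EB^h_Y(x_+)\le T .$$

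Combine $a$ times this identity with $A$ times the inequality $F(x_+)\le F(x)+g^T(x_+-x)$. By (3.6) the linear terms add up to $ag^T(z-w)$, and we obtain

$$A_+\big(F(x_+)-h(w)\big)+\tfrac12\|z-w\|_P^2+\tfrac12\|z-v\|_P^2+a\bar B\le\Phi_k(w)+aT+\theta.\tag{3.8}$$

Let $\delta=F(x_+)-f_*$. Taking $w=x^*$ gives $A_+\delta\le2U+aT$. Hence

$$\delta\le17T_0,\qquad a\delta\le2\theta U+aT.\tag{3.9}$$

*The change of metric.* Apply Theorem 3.2(4) at $Y$, once to $w$ and once to $x_+$. Since $h(x_+)-f_*\le\delta$,

$$\|x_+-w\|^2_{\nabla^2F(x_+)}\le2p^2\bar B+4(p^2+\delta)T+8\delta^2\le2p^2\bar B+O(p^2)(T+\delta).$$

By (3.9) and the choice of $\eta$, for large $c_0$,

$$\tfrac12\eta a\|x_+-w\|_G^2\le a\bar B+aT+O(\theta U/\Lambda).$$

As a function of $w$, the nonnegative quadratic $\|z-w\|_P^2+\eta a\|x_+-w\|_G^2$ has Hessian $2P_+$ and minimizer $v_+$. It is therefore at least $\|v_+-w\|^2_{P_+}$. Now (3.8) yields

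$$\Phi_{k+1}(w)+\tfrac12\|z-v\|_P^2\le\Phi_k(w)+2aT-A_+\big(F_P(x_+)-F_{P_+}(x_+)\big)+O(\theta U/\Lambda).\tag{3.10}$$

*The smoothing error.* Pass to coordinates in which $P=I$. Let $\mu_i$ be the eigenvalues of $\eta aG$. Let $\Pi$, of rank $r$, project onto the eigenvectors with $\mu_i>1$, and put $m=\operatorname{tr}(\Pi\nabla^2F(x_+))$. Since $\mu\le2\log(1+\mu)$ on $[0,1]$,

$$2aT\le2am+\frac4\eta\log\frac{\det P_+}{\det P}+\theta.\tag{3.11}$$

If $r=0$, this gives (3.7). Suppose $r\ge1$. Then $m\ge r/(2\eta a)\ge e^{-\Lambda}\beta r$, and

$$r\le\sum_i\mu_i\le\eta a(T_0+1)=O(\theta U/\Lambda).$$

Thus $\theta^2\Lambda^2r=O(\Lambda^{-2})$, so $140\theta\Lambda\sqrt r\le1$. As $P_+\succeq I+\Pi$, Theorem 3.3(2) gives

$$A_+\big(F_P(x_+)-F_{P_+}(x_+)\big)\ge\frac{A_+m}{70\Lambda\sqrt r}\ge2am .$$

Together with (3.10) and (3.11), this proves (3.7).

*Summation.* By (3.5), the last two terms of (3.7) have total at most

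$$4np^2\Lambda^2+O\big(U\log(128T_0)/\Lambda\big)\le U/2$$

for large $c_0$. Convexity and Theorem 3.2(3) give $F_{P_0}(0)\le T_0$, so

$$\Phi_0(w)\le U/4+\tfrac12\|w\|_{P_0}^2 .$$

By (3.4), $\|x^*\|^2_{P_0}\le U/2$, and hence $\Phi_0(x^*)\le U/2$. Induction now shows that

$$\Phi_k(x^*)+\tfrac12\sum_{i<k}\|z_i-v_i\|^2_{P_i}\le U,\qquad0\le k\le J .$$

This proves part 2. It also gives $\|v_k-x^*\|_{P_k}\le\sqrt{2U}$ and $F_{P_J}(x_J)-f_*\le1/8$. Thus $h(x_J+P_J^{-1/2}\xi)\le f_*+1/2$ with probability at least $3/4$. On this event $h=f$, which is the first condition in (3.4).

For the second condition, note that $\|z_k-x^*\|_{P_0}\le2\sqrt{2U}$, so $\|z_k\|_{P_0}\le\frac52\sqrt{2U}$. The same bound holds for $x_J$, a convex combination of $0$ and the $z_k$. Since $h(x_J)\le f_*+1/8$, we may sum (3.7) with $w=x_J$:

$$\tfrac12\|v_J-x_J\|^2_{P_J}\le\Phi_J(x_J)\le\tfrac14U+\tfrac{25}4U+\tfrac12U=7U .$$

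Therefore $\|x_J-x^*\|^2_{P_J}\le(\sqrt{14}+\sqrt2)^2U\le32U$. □

It remains to carry out the stage by Newton steps. This gives our main result.

**Theorem 3.5.** *There are an absolute constant $c_2$ and a randomized algorithm with the following property. Assume:*

1. *$f$ is a convex polynomial on $\mathbb R^n$ of degree at most $p$, $p\ge2$, with a minimizer $x^*$.*
2. *The given $x_0,R,\Delta$ satisfy (1.3), and $0<\epsilon<\Delta$, $0<\nu<1$.*
3. *Values of $f$ are available with precision $\upsilon\le(np)^{-c_2}$.*

*Let $M=\lceil\log_2(\Delta/\epsilon)\rceil$. Then, with probability at least $1-\nu$, the algorithm returns $x$ with $f(x)\le f_*+\epsilon$. The numbers of modified Newton steps and of batches are*

$$O\big((np^2)^{1/3}\log^5(np)\,M\big).$$

*The size of each batch, and the work per batch in real arithmetic, are at most $(np)^{c_2}\log(2M/\nu)$.*

*Proof.* The triple $(x_0,R^2I/(np^2),\Delta)$ is admissible. By Theorem 3.4, $M$ stages produce an admissible triple whose last entry is at most $\epsilon$. Its center satisfies $f\le f_*+\epsilon$, by the first paragraph of the proof of Theorem 3.2.

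*Counting steps.* In step 2 of a stage, start from $y_k$ and apply (1.2) to $\varphi_k$ with

$$E(x)=\sqrt{8\Lambda}\,\|\nabla\varphi_k(x)\|_{P_k^{-1}}\,P_k .$$

In the variable $\sqrt{8\Lambda}P_k^{1/2}x$ this is the iteration of Theorem 2.1. That iteration is unchanged when $\varphi_k$ is multiplied by a positive constant. Since $1+\beta\theta a_k\le e^\Lambda$, a suitable multiple satisfies condition 1 with $L=e^\Lambda$. Condition 2 follows from Theorem 3.3(1).

Stop when the estimated gradient has norm at most $\zeta/2$. If its error is at most $\zeta/4$, an inverse polynomial $\omega$ suffices. The initial distance is polynomially bounded, so $\log W=O(\Lambda)$. More precisely, by strong convexity the minimizer of $\varphi_k$ lies within $\theta\|z_k-v_k\|_{P_k}+1$ of $y_k$ in the $P_k$ norm. By Theorems 2.1 and 3.4(2), the number of steps in a stage is

$$O(\Lambda^2)\sum_{k<J}\big(1+\theta\|z_k-v_k\|_{P_k}\big)=O(\Lambda^2)\big(J+\theta\sqrt{2UJ}\big)=O(\Lambda^3/\theta).$$

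This equals $O((np^2)^{1/3}\log^5(np))$.

*Evaluating a step.* All points and matrices involved, and the inverses of the matrices in the Newton systems, are polynomially bounded. Hence inverse polynomial accuracy in $\nabla F_{P_k}$ and $\nabla^2F_{P_k}$ suffices for condition 4 of Theorem 2.1 and for the stopping test. It also suffices for $G_k$, which we make semidefinite by adding a small multiple of $I$.

In coordinates in which $P_k=I$,

$$\nabla F_I(x)=\mathbb E\,h(x+\xi)\xi,\qquad\nabla^2F_I(x)=\mathbb E\,h(x+\xi)(\xi\xi^T-I).$$

Replace the integrands by zero when $\|\xi\|$ exceeds a large power of $np$. The resulting bias is below the required accuracy. By Hoeffding's inequality and a union bound, $(np)^{O(1)}\log(2M/\nu)$ fresh samples per estimate make all estimates accurate with probability at least $1-\nu$.

Finally we must evaluate $h(y)$. By (3.2), $s(y)$ is polynomially bounded. The expression in (3.1) has derivative at most $C$, so rounding $s(y)$ upward to a grid costs at most $C$ times the mesh. A polynomial number of grid points therefore suffices, and all can be placed in the same batch.

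In the units of the stage, (1.4) gives $f+C$ with error at most $\upsilon(f+4)\le\upsilon(f+C)$. This includes the error in the subtracted value at the center. Thus the oracle changes the computed value of $h+C$ by a relative amount at most $\upsilon$, which is small enough when $c_2$ is large. □

## 4. Worst Case Test Functions

We report no numerical experiments. Instead we construct test functions that are hard for all algorithms. The use of hidden random directions goes back to Nemirovski [13], and shielding them by a wall to Bubeck et al. [3]. Their functions are locally independent of the hidden directions. A polynomial cannot have this property, so we must control the information that leaks.

Fix $c\ge1$ and let $n$ be sufficiently large in terms of $c$. An algorithm may be randomized, may query anywhere in $\mathbb R^n$, and uses batches of at most $n^c$ points. Throughout, $x_0=0$, $\Delta=3$ and $\epsilon=1/4$. The algorithm *fails* if its output has $f>f_*+\epsilon$ with probability at least $1/2$.

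Put $\ell=\lceil(c+4)\log n\rceil$ and $\tau=2\sqrt{\ell/n}$. For $2\le N\le\sqrt n$, let $u_1,\dots,u_N$ be a uniformly random orthonormal system. Set $u_{N+1}=0$ and $z_i=u_i^Tx$. Let $r_t(x)$ be the distance from $x$ to the span of $u_1,\dots,u_t$.

Call $x$ *$t$-blind* if $|z_i|\le\tau r_t(x)$ for all $i>t$. Suppose that, given $u_1,\dots,u_t$, a point is chosen independently of the other $u_i$. By concentration on the sphere, it is $t$-blind except with probability at most $2Ne^{-\ell}$.

Both constructions use the chain

$$\Gamma(x)=-z_1+\sum_{i=1}^N\Big(\frac{N(z_i-z_{i+1})}2\Big)^{2\ell}$$

and the point $x^\circ=\sum_i\frac{N+1-i}Nu_i$. Since $(Nd/2)^{2\ell}-d\ge-2/N$ for all real $d$, we have $\Gamma\ge-z_{t+1}-2t/N$ for $0\le t\le N$. Therefore

$$\Gamma\ge-2,\qquad\Gamma(x^\circ)=-1+N4^{-\ell},\tag{4.1}$$

$$\Gamma(x)\ge-\tfrac14-\tau r_t(x)\quad\text{if $x$ is $t$-blind and }t\le N/8 .\tag{4.2}$$

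### 4.1. A Chain Behind Polynomial Walls

**Theorem 4.1.** *Let $\log^3n\le p\le n^{1/4}$. There is an $R$ such that every algorithm using at most $(np^2)^{1/3}/\log^3n$ batches fails for some convex polynomial of degree at most $p$ satisfying (1.3) and some oracle of precision $n^{-c}$.*

*Proof.* Set

$$k=\Big\lfloor\frac p{12\ell^2}\Big\rfloor,\quad J=5\ell^2k,\quad N=\Big\lfloor\Big(\frac{nk^2}{576\ell^4}\Big)^{1/3}\Big\rfloor,\quad\rho=\frac{4\sqrt{\ell N}}k,\quad\sigma=k^2\tau\rho .$$

Since $p\le n^{1/4}$, we have $N\le\sqrt n$ and $\sigma=O(\ell^{-7/3})$. For large $n$, the number of batches is at most $N/8$, and

$$N\tau^2\le\tfrac12,\qquad N\tau\rho\le\frac1{3\ell},\qquad\sigma\le\frac1{400\ell}.\tag{4.3}$$

*The function.* Let $\chi_m$ be the polynomial of degree $m-1$ defined by

$$\chi_m(\sin^2\phi)=\frac{\sin^2m\phi}{m^2\sin^2\phi}.$$

On $(0,1]$ it lies between $0$ and $\min\{1,1/(m^2z)\}$, and $\chi_m(0)=1$. Its roots are $\sin^2(j\pi/m)$ for $1\le j<m$, and their reciprocals sum to $(m^2-1)/3$. The arithmetic-geometric mean inequality therefore gives

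$$|1-\chi_m(z)|\le\alpha_m(|z|),\qquad\alpha_m(s):=(1+ms)^m-1 .$$

Define $\psi_m$ by $\psi_m(0)=\psi_m'(0)=0$ and $\psi_m''=2\big(1-(1-\chi_m)^\ell\big)^2$. It is convex and nonnegative, has degree $2\ell(m-1)+2$, and $\psi_1(z)=z^2$. On $(0,1]$ we have $\psi_m''\le2\min\{1,\ell/(m^2z)\}^2$. Integrating twice,

$$\psi_m\le4\ell/m^2\ \text{ on }[0,1],\qquad|\psi_m(z)-z^2|\le z^2\big(2\alpha_m(|z|)^\ell+\alpha_m(|z|)^{2\ell}\big)\ \text{ on }\mathbb R.\tag{4.4}$$

For $1\le j\le J$ put $k_j=\lceil k/j\rceil$ and

$$W_j=\|x\|^2+\sum_{i=1}^N\big(\psi_{k_j}(z_i)-z_i^2\big),\qquad V_j=\Big(\frac{W_j}{j^2\rho^2}\Big)^j .$$

Let $V=\sum_jV_j$ and $f=\Gamma+V$. Each $W_j=r_N^2+\sum_i\psi_{k_j}(z_i)$ is convex and nonnegative. So $f$ is convex, of degree at most $2\ell k+2J\le p$.

By (4.4), $V_j(x^\circ)\le4^{-j}$. Hence $-2\le f_*\le-0.6$. Since $W_k=\|x\|^2$, a minimizer exists, and $V_k(x^*)\le2$ gives $\|x^*\|\le R:=2k\rho$.

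*What leaks.* Define $W_j'$, $V_j'$ and $f_t$ by restricting the sums over $i$, in $W_j$ and in $\Gamma$, to $i\le t$. Then $f_t$ depends only on $u_1,\dots,u_{t+1}$. We claim that at every $t$-blind point

$$|f-f_t|\le(4J^2+N)e^{-\ell}V.\tag{4.5}$$

Write $r=r_t(x)$ and $q=r/\rho$. By (4.3), $W_j\ge r^2/2$, and clearly $W'_j\ge r^2$. In particular

$$V_j\ge\big(q^2/(2j^2)\big)^j.\tag{4.6}$$

Each omitted term of $\Gamma$ is at most $(q/(3\ell))^{2\ell}\le e^{-\ell}V_\ell$. By (4.4),

$$|W_j-W_j'|\le r^2(\alpha^\ell+\alpha^{2\ell}),\qquad\alpha=\alpha_{k_j}(\tau r).$$

If $|W_j-W_j'|\le2e^{-\ell}W_j'$, then $|V_j-V_j'|\le4Je^{-\ell}V_j$, as required.

Consider any other $j$. Then $j<k$, since otherwise $W_j=W_j'$. Hence $k_j\le\min\{k,2k/j\}$. Also $k_j^2\tau r>1/4$, since otherwise $\alpha<1/e$. It follows that $j\le j^2<16\sigma q$, and so $q\ge25\ell$. Both $W_j$ and $W_j'$ are at most

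$$e^\ell|W_j-W_j'|\le2e^\ell r^2(1+k\tau r)^{2\ell k_j}.$$

Therefore

$$\log\max\{V_j,V_j'\}\le2j(\ell+\log q)+4\ell k\log(1+\sigma q/k).\tag{4.7}$$

We compare this with a higher wall, using $\log(4J)\le\ell$.

- If $q\le4J$, then (4.7) is at most $68\ell\sigma q\le0.17q$. By (4.6), $\log V_{\lfloor q/4\rfloor}\ge0.4q$.
- If $q=4Je^s$ with $s>0$, then (4.7) is at most $8\ell^2k(1+s)$. By (4.6), $\log V_J\ge10\ell^2k(1+s)$.

In both cases $V_j,V_j'\le e^{-\ell}V$. This proves (4.5). Since $V\le f+2\le8(f-f_*+\epsilon)$, the error in (4.5) is allowed by (1.4) with $\upsilon=n^{-c}$.

With probability tending to one, $x=R\xi/(p\sqrt n)$ is 0-blind and has norm at most $\rho/2$. Then $f_0(x)\le\tau\rho+1/3$, and (4.5) gives $f(x)\le1$. Thus (1.3) holds.

*The oracle.* At $x$, return $f_t(x)$ for the least $t$ such that $x$ is $t$-blind. Every point is $N$-blind, so such a $t$ exists. If $x$ is known to be $t$-blind, then $u_1,\dots,u_t$ determine this least index, because $r_s\ge r_t$ for $s\le t$. The answer is then determined by $u_1,\dots,u_{t+1}$.

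Run the algorithm against a simulation that answers batch $t+1$ as though all its points were $t$-blind. In the simulation, that batch depends only on $u_1,\dots,u_t$ and the algorithm's random choices. By a union bound, with probability $1-o(1)$ all these assumptions are correct, and the output is $t$-blind for $t=\lfloor N/8\rfloor$. On this event the simulated and actual runs agree. By (4.2) and (4.6), the output satisfies

$$f\ge-\tfrac14-\tau r+\frac{r^2}{2\rho^2}\ge-0.3>f_*+\epsilon .$$

Averaging over the $u_i$ gives a fixed instance on which the algorithm fails. □

### 4.2. A Chain Hidden by a Random Form

Exact values reveal much more, since they allow derivatives and extrapolation along lines. We hide the chain by adding a random form to the polynomial itself.

**Theorem 4.2.** *Let $p\ge\log^2n$. There is an $R$ such that every algorithm using at most $n^{1/3}/\log n$ batches of exact values fails for some convex polynomial of degree at most $p$ satisfying (1.3).*

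*Proof.* Put $m=2\ell\le p$, $N=\lfloor(n/(24m))^{1/3}\rfloor$ and $\bar x=x/(2\sqrt N)$. The number of batches is at most $N/8$. Let $Z$ be a standard Gaussian tensor in $(\mathbb R^n)^{\otimes m}$, independent of the $u_i$, and set

$$f(x)=\Gamma(x)+\|\bar x\|^m+n^{-1}\langle Z,\bar x^{\otimes m}\rangle .$$

*The instance is valid.* The Sudakov-Fernique inequality, applied against the process $\sqrt m\,\xi^Tx$, gives $\mathbb E\sup_{\|x\|=1}\langle Z,x^{\otimes m}\rangle\le\sqrt{mn}$. So with probability $1-o(1)$ the form $n^{-1}\langle Z,x^{\otimes m}\rangle$ is at most $1/m$ in absolute value on the unit sphere.

By Banach's theorem, a form on Euclidean space has the same norm as its symmetric multilinear form. The Hessian of our form therefore has norm at most $(m-1)\|x\|^{m-2}$, whereas $\nabla^2\|x\|^m\succeq m\|x\|^{m-2}I$. On this event $f$ is convex and

$$\tfrac12\|\bar x\|^m\le f-\Gamma\le\tfrac32\|\bar x\|^m .$$

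Hence $-2\le f_*\le-0.9$ and $\|x^*\|\le R:=4\sqrt N$.

With probability tending to one, $R\xi/(p\sqrt n)$ is 0-blind and has norm at most $\sqrt N$. At such a point $f\le1$, because $\tau N^{3/2}\le1/2$. So (1.3) holds. By (4.2) and $\tau\sqrt N\to0$, we also have $f\ge-0.3$ at every $t$-blind point with $t\le N/8$. It remains to show that the output is such a point with probability $1-o(1)$.

*A tensor estimate.* Let $X$ be spanned by at most $Q$ tensors $x_a^{\otimes m}$, and let $\Pi_X$ be the orthogonal projector onto $X$. Let $w$ be uniform on the unit sphere of a subspace of dimension at least $n/2$. We claim that

$$\mathbb E\|\Pi_Xw^{\otimes m}\|^2\le Q^2(4m/n)^m.\tag{4.8}$$

Take a unit tensor $S\in X$ and a standard Gaussian vector $g$ in that subspace. Wick's formula writes $\mathbb E\langle S,g^{\otimes m}\rangle^2$ as a sum of at most $(2m)^m$ terms. Each is bounded by the squared norm of a contraction of $S$ over $j$ pairs of indices, taken with the projector onto the subspace.

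Now $S\in X_j\otimes X_j\otimes(\mathbb R^n)^{\otimes(m-2j)}$, where $X_j$ is spanned by the $x_a^{\otimes j}$ and has dimension at most $Q$. The contraction pairs the two copies of $X_j$ by a bilinear form of operator norm at most one, and hence of Frobenius norm at most $\sqrt Q$. So each term is at most $Q$. Divide by $\mathbb E\|g\|^{2m}\ge(n/2)^m$ and sum over an orthonormal basis of $X$ to get (4.8).

*The simulation.* With $\Theta_i=(N^{3/2}(u_i-u_{i+1}))^{\otimes m}$,

$$f(x)=-z_1+\|\bar x\|^m+\Big\langle\sum_i\Theta_i+Z/n,\ \bar x^{\otimes m}\Big\rangle .$$

Let $Y_t$ be the span of the tensors $\bar x^{\otimes m}$ queried in the first $t$ batches. In response to batch $t$, give the algorithm $u_t$ and the projection of $\sum_i\Theta_i+Z/n$ onto $Y_t\ominus Y_{t-1}$. These responses determine all the requested values.

In a simulated run, replace $\sum_i\Theta_i$ by $\sum_{i<t}\Theta_i$ in response $t$. Then, given $u_1,\dots,u_{t-1}$, the space $Y_t$ is independent of the remaining $u_i$. The simulated output is thus $t$-blind for $t=\lfloor N/8\rfloor$, with probability $1-o(1)$.

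Given all the $u_i$ and the past, the new projection of $Z$ is a fresh standard Gaussian in both runs. Apply the chain rule for relative entropy, and (4.8) with $Q=n^{c+1}$. The relative entropy of the simulated joint law of directions and responses, with respect to the actual one, is at most

$$\frac{n^2}2\sum_t\mathbb E\Big\|\Pi_{Y_t}\sum_{i\ge t}\Theta_i\Big\|^2\le\frac{n^2N^3Q^2}2\Big(\frac{8mN^3}n\Big)^m\le n^{2c+5}3^{-m}=o(1).$$

Here the expectations refer to the simulated run. By Pinsker's inequality, the actual output is also $t$-blind with probability $1-o(1)$. Averaging over $Z$ and the $u_i$ completes the proof. □

An exact gradient or Hessian of this test function can be recovered by interpolation from polynomially many exact values. Since $c$ is arbitrary, Theorem 4.2 also applies to Newton type algorithms that use exact derivatives.

## References

[1] D. Adil, R. Kyng, R. Peng, S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, arXiv:1901.06764 (2019).

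[2] A.A. Ahmadi, A. Chaudhry, J. Zhang, Higher-order Newton methods with polynomial work per iteration, arXiv:2311.06374 (2023).

[3] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li, A. Sidford, Complexity of highly parallel non-smooth convex optimization, arXiv:1906.10655 (2019).

[4] B. Bullins, Fast minimization of structured convex quartics, arXiv:1812.10349 (2018).

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, arXiv:2003.08078 (2020).

[6] N. Doikov, Minimizing quasi-self-concordant functions by gradient regularization of Newton method, arXiv:2308.14742 (2023).

[7] O. Güler, New proximal point algorithms for convex minimization, *SIAM J. Optim.*, **2** (1992), 649-664.

[8] E. Hazan, A. Agarwal, S. Kale, Logarithmic regret algorithms for online convex optimization, *Machine Learning*, **69** (2007), 169-192.

[9] M. Hendrata, P.K. Subramanian, Some remarks on Newton's algorithm, *Int. J. Pure Appl. Math.*, **63** (2010), 223-241.

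[10] A. Jambulapati, Y.P. Liu, A. Sidford, Improved iteration complexities for overconstrained $p$-norm regression, In: *Proc. 54th ACM Symposium on Theory of Computing* (2022).

[11] A. Jambulapati, A. Sidford, K. Tian, Closing the computational-query depth gap in parallel stochastic convex optimization, arXiv:2406.07373 (2024).

[12] D. Kovalev, A. Gasnikov, The first optimal acceleration of high-order methods in smooth convex optimization, In: *Advances in Neural Information Processing Systems*, **35** (2022).

[13] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity*, **10** (1994), 451-463.

[14] R.A. Polyak, Regularized Newton method for unconstrained convex optimization, *Math. Program.*, **120** (2009), 125-145.

[15] J. Renegar, "Efficient" subgradient methods for general convex optimization, *SIAM J. Optim.*, **26** (2016), 2649-2676.

[16] L. Slot, D. Steurer, M. Wiedmer, Hesse's redemption: Efficient convex polynomial programming, arXiv:2511.03440 (2025).
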